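\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{The Width of Iterative Constructions:\\ Polynomial-Size Monotone Circuits for Majority\\ Need Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many items an AND/OR construction must keep per level in order to compute a threshold, when every level may read the inputs. With $w$ constant-size trees per level, the number of levels needed to decide with bounded error whether the fraction of firing inputs is at least $\frac12+\eps$ or at most $\frac12-\eps$ is
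\[
2^{\Theta\left(w\,(1/\eps)^{1/(w-1)}\right)},
\]
for $n$ inputs, $1/n\le\eps\le1/16$ and every width $2\le w\le\log(1/\eps)$. We also find the dependence on the location of the threshold. As a consequence, majority has monotone circuits of polynomial size and width $w$ if and only if $w=\Omega(\log n)$. At width $o(\log n)$, polynomial-size circuits for majority need $n^{1-o(1)}$ negations. The main step is to show that width $w$ and $L$ levels allow average sensitivity at most $O(1+\frac1w\log L)^{w-1}$. The proof counts disjoint computation paths and uses no random restrictions.
\end{abstract}

\section{Introduction}

\paragraph{Memory in iterative constructions.}
Papadimitriou, Petti and Vempala \cite{PPV} proposed a model of cortical computation in which items are created level by level, each as a small AND/OR tree over earlier items. They showed that such constructions realize every uniform threshold, and they asked how wide the levels have to be. For a fixed threshold, constant error, and inputs at distance $\eps$ from the threshold, their levels have $O(1/\eps^2)$ items.

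In their levelled constructions the width plays two roles. It limits the number of inputs that are seen, since only the first level reads them. It is also the memory of the computation, the number of items that must be held at one time. The first limit disappears if later items may also read the inputs, as they may in the wild constructions of \cite{PPV}. What remains is a question about computation without inhibition:

\smallskip
{\em How many items must be held at once in order to compute a threshold efficiently with AND and OR?}

\paragraph{Circuits of small width.}
Valiant's formula for majority \cite{Val} has depth $O(\log n)$. Evaluating it depth first gives a monotone circuit of polynomial size and width $O(\log n)$. With negations, constant width suffices by Barrington's theorem \cite{Bar}. Grigni and Sipser \cite{GS} raised the question of whether that theorem has a monotone analogue.

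Lower bounds are known under other restrictions. Constant-width, polynomial-length programs whose transitions preserve a \emph{total} order on the states have the power of $\mathsf{AC}^0$ \cite{DMRTV}; see also \cite{BLMS}. The states of a monotone circuit are only partially ordered, and on inputs supplied together with their complements such a circuit can run Barrington's construction. Bounds for the coin problem \cite{BV,Ste} apply to programs that read each input once. For monotone \emph{arithmetic} computation, width hierarchies were proved by Arvind, Joglekar and Srinivasan \cite{AJS} and by D\"orfler and Rogovskyy \cite{DR}. Their arguments track monomials.

The closest bounds to ours concern depth. Boppana \cite{Bop} showed that unbounded fan-in circuits of depth $w$ and size $L$ have average sensitivity $O(\log L)^{w-1}$. Rossman \cite{Ros} improved this to $O(\frac1w\log L)^{w-1}$ for formulas. In the other direction, O'Donnell and Wimmer \cite{OW} and Amano \cite{Ama} constructed optimal constant-depth formulas for detecting a small bias; see \cite{LSSTV} for an account.

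\paragraph{Our work.}
We prove a bound of Rossman's form for all monotone circuits of width $w$, and deduce a tight trade-off between width and number of levels. The trade-off covers constant width, but its main content is at growing width, up to the point where polynomial size becomes possible.

Reaching that point requires distinguishing width from circuit depth. Majority has polynomial-size monotone circuits of unbounded fan-in and depth $O(\log n/\log\log n)$: cut Valiant's formula into pieces of depth $\log\log n$ and write each piece as a DNF. So a simulation of width $w$ by circuits of depth $O(w)$ cannot give a width bound beyond $\log n/\log\log n$. Neither can an induction that loses a factor of $\log L$ for each unit of width. At logarithmic width and polynomial size, our induction loses only a constant factor per unit.

\subsection{Constructions of bounded width}

Fix a constant $d\ge2$. Hidden constants may depend on $d$, and $\log$ is to base $2$.

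\begin{defn}
A \emph{construction of width $w$ and length $L\ge2$} on $n$ inputs has levels $1,\dots,L$ with $w$ items each. Every item is an AND/OR tree with at most $d$ leaves. A leaf is an input, a constant, or an item of the preceding level. One item of level $L$ is the output. A \emph{random construction} is any probability distribution on constructions of a given width and length.
\end{defn}

For $d=2$ these are the usual levelled monotone circuits of width $w$. The iterative trees of \cite{PPV} are random constructions in which only the first level reads inputs.

\begin{defn}
A random construction \emph{realizes the threshold $t$ with margin $\eps$} if it outputs $1$ with probability at least $2/3$ on every input with at least $(t+\eps)n$ ones, and outputs $0$ with probability at least $2/3$ on every input with at most $(t-\eps)n$ ones.
\end{defn}

Our lower bounds hold in a more general model.

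\begin{defn}
A \emph{monotone $(w,L,k)$-program} is a sequence of maps
\[
\varphi_j:\{0,1\}^w\times\{0,1\}^n\to\{0,1\}^w,\qquad 1\le j\le L,
\]
each nondecreasing in all its arguments. The map $\varphi_j$ depends on the input only through a set $R_j$ of at most $k$ coordinates, where $k\ge1$. The \emph{computation} on $x$ is the sequence $q_0=0^w$, $q_j=\varphi_j(q_{j-1},x)$. The output is a fixed bit of $q_L$.
\end{defn}

A construction of width $w$ and length $L$ is a monotone $(w,L,dw)$-program.

\subsection{Results}

Our main theorem determines the logarithm of the optimal length up to a constant factor, uniformly in the threshold, the margin and the width.

\begin{theorem}\label{thm:tradeoff}
Let $0<t<1$ and $s=\min\{t,1-t\}$. Suppose that $1/n\le\eps\le s/8$ and $2\le w\le\log(s/\eps)$. The least length $L$ of a random construction of width $w$ on $n$ inputs that realizes the threshold $t$ with margin $\eps$ satisfies
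\[
\log L=\Theta\left(\log\frac1s+w\left(\frac s\eps\right)^{1/(w-1)}\right).
\]
\end{theorem}

For circuits that must be correct on every input, the bounds match up to three items per level.

\begin{theorem}\label{thm:majority}
Let $n$ be odd and $2\le w\le\log n$. Every construction of width $w$ that computes the majority of $n$ bits has length $2^{\Omega(wn^{1/(w-1)})}$. There is one of width $w+3$ and length $2^{O(wn^{1/(w-1)})}$.

In particular, majority has monotone circuits of polynomial size and width $w(n)$ if and only if $w(n)=\Omega(\log n)$.
\end{theorem}

Thus Valiant's formula is optimal in memory, up to a constant factor, among all monotone circuits of polynomial size. Below logarithmic width there is a strict hierarchy.

\begin{corollary}\label{cor:hierarchy}
Fix $\eta>0$ and let $2\le w=w(n)=o(\log n)$. Some family of monotone functions of $n$ inputs has constructions of polynomial length and width $\lceil(1+\eta)w\rceil+3$, but none of polynomial length and width $w$.
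\end{corollary}

The lower bounds come from a statement about every function of small monotone width. Write $x^i$ for $x$ with its $i$th bit flipped. The \emph{density} of $U\subseteq\{0,1\}^n$ is $|U|/2^n$.

\begin{theorem}\label{thm:sens}
Let $f$ be computed by a monotone $(w,L,k)$-program with $w\ge2$, and let $U$ have density $\mu>0$. Then, with $C_0=32000$,
\[
\frac1{|U|}\sum_{x\in U}\#\{i: x^i\in U,\ f(x^i)\ne f(x)\}\ \le\ k\left[C_0\left(2+\frac{\log(L/\mu)}{w}\right)\right]^{w-1}.
\]
\end{theorem}

For $U=\{0,1\}^n$ the left side is the average sensitivity of $f$. A monotone formula of depth $w$ can be evaluated in width $w$, so this contains the monotone case of Rossman's bound.

Finally, we ask how much inhibition is needed to go below logarithmic width. When width is unrestricted, $\lceil\log(n+1)\rceil$ negations suffice for every function with polynomial-size circuits \cite{Fis}. At small width nearly linearly many are needed.

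\begin{theorem}\label{thm:neg}
Allow NOT gates in the trees of a construction, counting each negated leaf as one gate. A construction of polynomial length and width $o(\log n)$ that computes the majority of $n$ bits ($n$ odd), or their parity, has at least $n^{1-o(1)}$ NOT gates.
\end{theorem}

Section \ref{sec:runs} sets up the objects we count, and Section \ref{sec:pivots} contains the main argument. The theorems above are proved in Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:neg}. Section \ref{sec:discuss} lists open questions.

\section{Runs of monotone programs}\label{sec:runs}

Fix a monotone $(w,L,k)$-program. States $q\in\{0,1\}^w$ and inputs are ordered coordinatewise, and $|q|$ is the number of ones in $q$. A \emph{node} is a pair $(j,q)$ with $0\le j\le L$. There are $S=(L+1)2^w$ nodes.

\begin{defn}
A \emph{run} on $x$ over the interval $[a,b]$, where $0\le a\le b\le L$, is a sequence of states $\rho=(\rho_a,\dots,\rho_b)$ with $\rho_j=\varphi_j(\rho_{j-1},x)$ for $a<j\le b$. The first state is arbitrary. The \emph{shadow} $\rho^i$ is the run on $x^i$ with the same interval and the same first state. The index $i$ is a \emph{pivot} of $\rho$ if $\rho^i_b\ne\rho_b$.
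\end{defn}

We identify a run with its set of nodes $(j,\rho_j)$. A \emph{subrun} is its restriction to a subinterval. We use four immediate facts throughout.
\begin{itemize}
\item Two runs on the same input that share a node agree from then on.
\item If $\sigma$ is a run on $y$ and $\rho$ is a run on $z\ge y$, then $\sigma_j\le\rho_j$ implies the same inequality at all later times.
\item If $q\le q'$ and $|q|=|q'|$, then $q=q'$.
\item If runs on $x$ and $x^i$ agree at time $j-1$ and differ at time $j$, then $i\in R_j$.
\end{itemize}

For a family $\mathcal F$ of runs on one input, a \emph{cover} is a set of nodes that meets every run of $\mathcal F$. Let $\cov(\mathcal F)$ be the least size of a cover. The familiar greedy argument for intervals applies to runs.

\begin{lemma}\label{lem:cover}
$\cov(\mathcal F)$ equals the largest number of pairwise disjoint runs in $\mathcal F$.
\end{lemma}

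\begin{proof}
Choose a run of $\mathcal F$ that ends earliest. Every run of $\mathcal F$ that meets it contains its last node. Put this node in the cover, delete all runs containing it, and repeat. The chosen runs are disjoint, and there is one for each node of the cover. Conversely, every cover needs a separate node for each of a set of disjoint runs.
\end{proof}

\begin{defn}
A \emph{band} is an interval of integers $B=[l,m]\subseteq[0,w]$, possibly empty, and $|B|$ is its number of elements. For nonempty $B$, put $B^+=[l+1,m]$ and $B^-=[l,m-1]$. A run $\rho$ \emph{lies in} $B$ if $|\rho_j|\in B$ at all its times.

Suppose that $\rho$ is a run on $x$ that lies in $B$, while $\rho^i$ does not. We call $i$ a \emph{lower exit} of $\rho$ if $x_i=1$, and an \emph{upper exit} if $x_i=0$.
\end{defn}

For a lower exit we have $\rho^i\le\rho$, so the shadow leaves $B$ by dropping below $l$. For real $K>0$ and uniformly random $x\in\{0,1\}^n$, define
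\begin{align*}
P_B(K)&=\E\,\cov\{\text{runs on $x$ that lie in $B$ and have at least $K$ pivots}\},\\
X_B(K)&=\E\,\cov\{\text{runs on $x$ that lie in $B$ and have at least $K$ lower exits}\},\\
Y_B(K)&=\E\,\cov\{\text{runs on $x$ that lie in $B$ and have at least $K$ upper exits}\}.
\end{align*}
These numbers are at most $S$. They vanish if $K>n$ or $B$ is empty.

Complementing all states and inputs turns the maps $\varphi_j$ into monotone maps again, and preserves the uniform distribution. Hence each statement about runs has a \emph{dual}, in which lower and upper exits are exchanged, as are $B^+$ and $B^-$.

The next lemma says that differences which stay inside a band are created in a smaller band.

\begin{lemma}\label{lem:inner}
Let $D\ge k$, and let $\rho$ be a run on $x$ over $[a,b]$ that lies in $B=[l,m]$. Suppose that every subrun of $\rho$ lying in $B^+$ has fewer than $D$ pivots. Then fewer than $3D$ indices $i$ satisfy
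\[
x_i=1,\qquad |\rho^i_j|\in B\ \text{ for } a\le j<b,\qquad \rho^i_b\ne\rho_b.
\]
\end{lemma}

\begin{proof}
If $a=b$ there are none. Otherwise let $c$ be the last time in $[a,b-1]$ with $|\rho_c|=l$, or $c=a$ if there is no such time. Every index $i$ in question has $\rho^i_c=\rho_c$. Indeed, either $c=a$, or $\rho^i_c\le\rho_c$ and $|\rho^i_c|\ge l=|\rho_c|$.

Suppose that $i\notin R_{c+1}\cup R_b$. Then $\rho^i$ and $\rho$ agree at times $c$ and $c+1$ and differ at time $b-1$. So $c+1<b-1$, and $i$ is a pivot of the subrun over $[c+1,b-1]$. This subrun lies in $B^+$ and does not depend on $i$. The number of indices is therefore less than $D+2k\le3D$.
\end{proof}

\begin{corollary}\label{cor:inner}
For every nonempty band $B$ and every $D\ge k$,
\[
P_B(8D)\le X_B(D)+Y_B(D)+P_{B^+}(D)+P_{B^-}(D).
\]
\end{corollary}

\begin{proof}
For each $x$, take the union of minimum covers of the four families on the right. Consider a run that lies in $B$ and avoids this union. Among its pivots with $x_i=1$, fewer than $D$ are lower exits, and by Lemma \ref{lem:inner} fewer than $3D$ are not. Dually, fewer than $4D$ pivots have $x_i=0$. So the union is a cover of the family on the left.
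\end{proof}

\section{Pivots of runs in a band}\label{sec:pivots}

It remains to control exits. Consider an AND of many subformulas, and an input on which many different flips would make it false. Flip a variable that falsifies a late subformula. The flips that falsified earlier subformulas still do so. One input with many exits thus yields many inputs with nearly as many, which forces the number of exits to have a light tail.

For general programs we must also account for the state in which a run starts. A union bound over these states, taken once per band, would cost a factor of about $w$ for each unit of width. This is why we count disjoint runs. The number of nodes then enters the final bound only once.

\begin{lemma}\label{lem:exit}
Let $B=[l,m]$ be nonempty, $D\ge k$ and $6D\le G<K$. Then
\[
X_B(K)\le P_{B^+}(D)+\frac{6D}{G}\Big(X_B(K-G)+P_{B^-}(D)\Big).
\]
\end{lemma}

\begin{proof}
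For each input $z$, take a largest family of disjoint runs on $z$ that lie in $B$ and have at least $K$ lower exits. Discard every run having a subrun that lies in $B^+$ and has at least $D$ pivots. Call the remaining family $\mathcal R(z)$. Subruns of different discarded runs are disjoint, so Lemma \ref{lem:cover} gives
\begin{equation}\label{eq:R}
\E|\mathcal R(z)|\ge X_B(K)-P_{B^+}(D).
\end{equation}
For each input $y$, let $H(y)$ be the union of two minimum covers: one of the runs on $y$ that lie in $B$ and have at least $K-G$ lower exits, and one of the runs on $y$ that lie in $B^-$ and have at least $D$ pivots. Then
\begin{equation}\label{eq:H}
\E|H(y)|\le X_B(K-G)+P_{B^-}(D).
\end{equation}
We compare these two quantities by a charging argument.

\smallskip\noindent\emph{Step 1: every run of $\mathcal R(z)$ has many late exits.}
Let $\rho\in\mathcal R(z)$ start at time $a$. For a lower exit $i$, let $\tau_i>a$ be the first time at which $\rho^i$ is outside $B$. Let $T$ be the least time such that at least $K-G$ lower exits have $\tau_i\le T$. Call a lower exit \emph{late} if $\tau_i>T$ and $\rho^i_T=\rho_T$.

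Fewer than $K-G$ lower exits have $\tau_i<T$, so more than $G$ have $\tau_i\ge T$. By Lemma \ref{lem:inner}, applied to the subrun over $[a,T]$, fewer than $3D$ of these have $\rho^i_T\ne\rho_T$. The others are still in $B$ at time $T$, so they are late. Thus $\rho$ has more than $G-3D\ge G/2$ late exits.

\smallskip\noindent\emph{Step 2: the charge.}
Let $i$ be a late exit of $\rho\in\mathcal R(z)$. Put $y=z^i$ and $\sigma=\rho^i$, so that $\sigma$ is a run on $y\le z$. Its subrun over $[a,T]$ lies in $B$.

Let $i'$ be a lower exit of $\rho$ with $\tau_{i'}\le T$. Then $i'\ne i$, so $y_{i'}=1$ and $y^{i'}\le z^{i'}$. Hence $\sigma^{i'}\le\rho^{i'}$, and $\sigma^{i'}$ leaves $B$ by time $T$. The subrun of $\sigma$ over $[a,T]$ therefore has at least $K-G$ lower exits, and so it meets $H(y)$.

Let $c$ be the last time before $\tau_i$ with $\sigma_c=\rho_c$. Since $i$ is late, $c\ge T$. We may thus let $v$ be the last node of $\sigma$, at a time at most $c$, that belongs to $H(y)$. Charge the triple $(z,\rho,i)$ to the pair $(y,v)$.

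\smallskip\noindent\emph{Step 3: what the triples charged to one pair have in common.}
Fix a pair $(y,v)$ that receives a charge, and let $u$ be the time of $v$. Let $\pi$ be the run on $y$ over $[u,L]$ that starts at $v$. Let $\tau$ be the first time at which $\pi$ is outside $B$. Let $b$ be the first time after $u$ at which $\pi$ is outside $B$ or at a node of $H(y)$. These depend only on $(y,v)$.

For any triple charged to $(y,v)$, the run $\sigma$ agrees with $\pi$ from time $u$ on, so $\tau_i=\tau$. The run $\rho$ is defined and lies in $B$ throughout $[u,\tau]$. By the choice of $c$ and $v$,
\begin{equation}\label{eq:shape}
u\le c<b\le\tau,\qquad \rho_j\ge\pi_j\ \ (u\le j\le\tau),\qquad \rho_c=\pi_c,\qquad \rho_j\ne\pi_j\ \ (c<j\le\tau).
\end{equation}

\smallskip\noindent\emph{Step 4: the index $i$ determines the triple.}
It determines $z=y^i$. Suppose that $(z,\rho,i)$ and $(z,\rho',i)$ are both charged to $(y,v)$, with times $c\le c'$. By \eqref{eq:shape}, $\rho'_c\ge\pi_c=\rho_c$. Both are runs on $z$, so
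\[
\rho'_{c'}\ge\rho_{c'}\ge\pi_{c'}=\rho'_{c'}.
\]
The two runs share a node. The runs of $\mathcal R(z)$ are disjoint, so $\rho=\rho'$.

\smallskip\noindent\emph{Step 5: fewer than $3D$ indices occur.}
Let $u'$ be the last time in $[u,b-1]$ with $|\pi_{u'}|=m$, or $u'=u$ if there is no such time. Consider a triple charged to $(y,v)$. By \eqref{eq:shape} we have $|\pi_j|<|\rho_j|\le m$ for $c<j\le b$, so $u'\le c$. Also $i\in R_{c+1}$, because $\rho$ and $\pi$ separate at that step.

Suppose that $i\notin R_{u'+1}\cup R_b$. Then $u'+1\le c\le b-2$. Let $\xi$ be the subrun of $\pi$ over $[u'+1,b-1]$, which depends only on $(y,v)$. It lies in $B^-$ and avoids $H(y)$, so it has fewer than $D$ pivots. Its shadow $\xi^i$ is a run on $z\ge y$, so $\xi^i_c\ge\xi_c=\rho_c$. Hence $\xi^i_{b-1}\ge\rho_{b-1}$, and by \eqref{eq:shape} this state is strictly above $\pi_{b-1}=\xi_{b-1}$. So $i$ is a pivot of $\xi$. In all, fewer than $D+2k\le3D$ indices occur.

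\smallskip
By Steps 4 and 5, each pair is charged fewer than $3D$ times. With Step 1 this gives
\[
\frac G2\sum_z|\mathcal R(z)|\le3D\sum_y|H(y)|.
\]
Divide by $2^n$ and apply \eqref{eq:R} and \eqref{eq:H}.
\end{proof}

Lemma \ref{lem:exit} has the form of a good-$\lambda$ inequality of Burkholder and Gundy \cite{BG}. We use it in the usual way, absorbing the term $X_B(K-G)$ into the left side.

\begin{theorem}\label{thm:runs}
For every band $B$ and all real $r\ge2$ and $K>0$,
\[
P_B(K)\le S\left(\frac{k\,(1000r)^{|B|}}{K}\right)^r.
\]
\end{theorem}

\begin{proof}
We use induction on $|B|$, the empty band being trivial. Let $\Lambda=k(1000r)^{|B|-1}\ge k$, so that $P_{B^\pm}(D)\le S(\Lambda/D)^r$ for all $D>0$. Put
\[
M=\sup_{K>0}\ K^rX_B(K)/S\le n^r.
\]
If $K<48r\Lambda$, then $K^rX_B(K)/S\le(48r\Lambda)^r$. Otherwise we apply Lemma \ref{lem:exit} with $G=K/r$ and $D=K/(48r)\ge k$. Here $6D/G=1/8$, and $(K/(K-G))^r=(1-1/r)^{-r}\le4$. Therefore
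\[
K^rX_B(K)/S\le\tfrac98(48r\Lambda)^r+\tfrac12M.
\]
This bound holds in both cases, so $M\le\frac94(48r\Lambda)^r$. The dual argument gives the same bound for $Y_B$.

For $K\ge8k$, Corollary \ref{cor:inner} with $D=K/8$ now gives
\[
P_B(K)\le S\left(\frac8K\right)^r\left(\frac92(48r\Lambda)^r+2\Lambda^r\right)\le5S\left(\frac{384r\Lambda}K\right)^r\le S\left(\frac{1000r\Lambda}K\right)^r,
\]
since $5^{1/r}\cdot384<1000$. For $K<8k$ the claim follows from $P_B(K)\le S$.
\end{proof}

Let $Z_B(x)$ be the largest number of pivots of a run on $x$ that lies in $B$.

\begin{corollary}\label{cor:avg}
Let $B$ be nonempty, let $U$ have density $\mu>0$, and put $r=2+\frac1w\log(L/\mu)$. The average of $Z_B$ over $U$ is at most $2^{w+1}k(1000r)^{|B|}$.
\end{corollary}

\begin{proof}
We have $\Pr(Z_B(x)\ge K)\le P_B(K)$ and $S/\mu\le2^{w+1}L/\mu\le2^{wr}$. Put $A=2^wk(1000r)^{|B|}$. By Theorem \ref{thm:runs}, the fraction of $U$ with $Z_B\ge K$ is at most $\min\{1,(A/K)^r\}$. The integral of this over $K>0$ is $Ar/(r-1)\le2A$.
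\end{proof}

\section{Lower bounds for threshold functions}\label{sec:lower}

Applied to the full band $[0,w]$, Corollary \ref{cor:avg} bounds the sensitivity with exponent $w+1$. To reach $w-1$ we show that only runs in $[1,w-1]$ matter.

\begin{proof}[Proof of Theorem \ref{thm:sens}]
Change the last step so that it writes the output in all $w$ bits. The computation then starts at $0^w$ and ends at $0^w$ or $1^w$. A \emph{crossing} is a run from $0^w$ to $1^w$, or from $1^w$ to $0^w$, whose other states lie in the band $B=[1,w-1]$. Let $a(x)$ be the latest starting time of a crossing on $x$, or $-1$ if there is none. If $f(x)=1$, the computation contains a crossing, so $a(x)\ge0$.

We claim that
\begin{equation}\label{eq:cross}
\text{if a run on $y$ starts at $0^w$ and is at $1^w$ at a time $b>a(y)$, then $f(y)=1$.}
\end{equation}
Indeed, the computation on $y$ dominates this run, so it is also at $1^w$ at time $b$. If it ended at $0^w$, it would contain a crossing that starts after $a(y)$. The same argument applies with $0$ and $1$ exchanged.

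For each $x$ with $a(x)\ge0$, fix a crossing $\kappa(x)$ on $x$ that starts at time $a(x)$. Assign each edge $\{x,x^i\}$ with $f(x)\ne f(x^i)$ to an endpoint $x$ with $a(x)\ge a(x^i)$. One endpoint has value $1$, so $a(x)\ge0$. Let $\kappa(x)$ end at time $b$. Its shadow $\kappa(x)^i$ cannot end in the same state, since \eqref{eq:cross} or its counterpart would then give $f(x)=f(x^i)$. So $i$ is a pivot of $\kappa(x)$.

It follows that either $i\in R_{a(x)+1}\cup R_b$, or $i$ is a pivot of the subrun over $[a(x)+1,b-1]$, which lies in $B$. Thus at most $2k+Z_B(x)$ edges are assigned to $x$. The sum in the theorem counts twice each such edge with both ends in $U$. With $r$ as in Corollary \ref{cor:avg}, the left side of the theorem is at most
\[
2\left(2k+2^{w+1}k(1000r)^{w-1}\right)\le2^{w+3}k(1000r)^{w-1}\le k(32000r)^{w-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:middle}
Let $w\ge2$ and $\Delta\ge2^w$, and let $N$ be odd with $\Delta/11\le N\le\Delta$. Suppose that a random construction of width $w$ and length $L$ on $N$ inputs outputs the majority with probability at least $2/3$ on every input with $(N\pm1)/2$ ones. Then $\log L=\Omega(w\Delta^{1/(w-1)})$.
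\end{lemma}

\begin{proof}
Let $U$ be the set of these inputs. Its density is at least $2/(N+1)\ge1/\Delta$. Every point of $U$ has $(N+1)/2$ neighbors in $U$, and the outputs on two neighbors differ with probability at least $1/3$. So for some outcome of the construction, the left side of Theorem \ref{thm:sens} is at least $N/6\ge\Delta/66$.

Put $g=\Delta^{1/(w-1)}$ and $k=dw$. We have $(66dw)^{1/(w-1)}\le132d$ and $\log\Delta\le w\log g$. Theorem \ref{thm:sens} therefore gives
\[
\log L\ge w\left(\frac g{132dC_0}-2-\log g\right).
\]
This is $\Omega(wg)$ once $g$ exceeds a constant $g_0$ that depends only on $d$.

Suppose that $g\le g_0$. The chosen outcome depends on at least $\Delta/66$ inputs, so $dwL\ge2^w/66$. Together with $L\ge2$, this gives $\log L=\Omega(w)=\Omega(wg)$.
\end{proof}

Taking $\Delta=N=n$ proves the length lower bound in Theorem \ref{thm:majority}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:tradeoff}]
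Exchanging AND with OR and $0$ with $1$ replaces $t$ by $1-t$, so assume that $t=s\le1/2$. Put
\[
\Delta=t/\eps\ge8,\quad n_0=\lfloor(t-\eps)n\rfloor,\quad \beta=\lceil2\eps n\rceil+1,\quad h=\lfloor n_0/(2\beta)\rfloor,\quad N=2h+1.
\]
Since $\eps n\ge1$, we have $2\eps n\le\beta\le4\eps n$ and $n_0\ge(t-2\eps)n\ge3tn/4$. Hence $2N\ge N+1\ge n_0/\beta\ge3\Delta/16$ and $N\le\Delta/2+1$. In particular $\Delta/11\le N\le\Delta$.

Form $N$ disjoint blocks of $\beta$ inputs, and identify the inputs within each block. Set $n_0-h\beta$ further inputs to $1$ and the rest to $0$. There is room for this, since
\[
N\beta+n_0-h\beta=n_0+(h+1)\beta\le\tfrac34n+4\eps n\le n.
\]
When $h$ blocks fire there are $n_0\le(t-\eps)n$ ones. When $h+1$ blocks fire there are $n_0+\beta\ge(t+\eps)n$ ones. Lemma \ref{lem:middle} gives $\log L=\Omega(w\Delta^{1/(w-1)})$.

Next compare the zero input with a uniformly random input having $\lceil(t+\eps)n\rceil\le2tn$ ones. The outputs differ with probability at least $1/3$. They can differ only if one of the at most $dwL$ inputs that are read fires, so $2t\,dwL\ge1/3$. Thus $\log(1/t)\le\log L+\log(6dw)$, which is $O(\log L)$ by the first bound. Adding the two bounds completes the proof.
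\end{proof}

\begin{remark}
A straight-line program that uses $\min$ and $\max$ on $w$ registers, and may reread its real inputs, becomes a construction of width $w$ on Boolean inputs. So polynomial-length programs of this kind for the median need $\Omega(\log n)$ registers.
\end{remark}

\section{Narrow constructions of threshold functions}\label{sec:upper}

The upper bounds use alternating formulas of the kind introduced by O'Donnell and Wimmer \cite{OW} and Amano \cite{Ama}, following Valiant's amplification method. We include an analysis because we need constants that are uniform in the depth and the threshold.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf NarrowThreshold($F_1,\dots,F_w$):}
\begin{enumerate}
\item Take the tree of depth $w$ in which each gate at height $j$ has $F_j$ children. The gate is an OR if $j$ is odd and an AND if $j$ is even.
\item Label the leaves by independent, uniformly random inputs.
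\item Evaluate the tree depth first. Item $j$ holds the OR or AND of the finished children of the current gate at height $j$.
\end{enumerate}
}}
\medskip

In step 3 we use one level for each edge of the tree. That level combines the value of a finished child, which is an input or item $j-1$, with item $j$. For a first child it overwrites item $j$. All other items are copied. In this way any monotone formula of depth $w$ gives a construction of width $w$ whose length is its number of edges.

\begin{lemma}\label{lem:upper}
Let $0<\eps\le s=\min\{t,1-t\}$ and $w\ge2$. There are fan-ins for which NarrowThreshold realizes the threshold $t$ with margin $\eps$ and has length $s^{-1}2^{O(w(s/\eps)^{1/(w-1)})}$. For $t>1/2$ the roles of AND and OR are exchanged.
\end{lemma}

\begin{proof}
Assume that $t=s$. Put $g=4(t/\eps)^{1/(w-1)}\ge4$ and $\delta_j=4g^{j-w}$. Then $\delta_1\le\eps/t$, $\delta_{j+1}=g\delta_j$, $\delta_j\le1$ for $j<w$, and $\delta_w=4$.

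Let $p$ be the fraction of ones in the input. Write $e^{-\lambda_j}$ for the probability that a gate at height $j$ has value $0$ if $j$ is odd, and value $1$ if $j$ is even. By independence,
\[
\lambda_1=-F_1\ln(1-p),\qquad\lambda_{j+1}=F_{j+1}\psi(\lambda_j),\qquad\psi(\lambda)=-\ln(1-e^{-\lambda})=\sum_{i\ge1}\frac{e^{-i\lambda}}i,
\]
with values in $[0,\infty]$. The series shows that $\psi(\lambda)$ and $e^\lambda\psi(\lambda)$ are decreasing, and that $\psi(\lambda)\ge e^{-\lambda}$.

Call $p\le t-\eps$ the low side and $p\ge t+\eps$ the high side. For each $j<w$ we find $a_j\in[g,2g]$ such that $\lambda_j\le a_j$ on one side and $\lambda_j\ge(1+\delta_j)a_j$ on the other. The first side is the low one exactly when $j$ is odd.

For $j=1$, let $\theta_0=-\ln(1-t)\in[t,\ln2]$, $F_1=\lceil g/\theta_0\rceil$ and $a_1=F_1\theta_0$. The low side is clear. On the high side, convexity gives $-\ln(1-p)\ge(p/t)\theta_0\ge(1+\delta_1)\theta_0$.

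Given $a_j$, put $\theta_j=\psi((1+\delta_j)a_j)$. Then
\[
e^{-4g}\le\theta_j\le\psi(4)<\tfrac1{50},\qquad\psi(a_j)\ge e^{\delta_ja_j}\theta_j\ge e^{\delta_{j+1}}\theta_j.
\]
So $\lambda_{j+1}\le F_{j+1}\theta_j$ on the side where $\lambda_j$ was large, and $\lambda_{j+1}\ge e^{\delta_{j+1}}F_{j+1}\theta_j$ on the other. If $j+1<w$, take $F_{j+1}=\lceil g/\theta_j\rceil$ and $a_{j+1}=F_{j+1}\theta_j$, which continues the induction.

At the root take $F_w=\lceil0.1/\theta_{w-1}\rceil$. Then $\lambda_w\le0.12$ on the low side if $w$ is odd, and on the high side if $w$ is even. On the other side $\lambda_w\ge0.1e^4>5$. The output is thus correct with probability more than $2/3$ on both sides. The number of edges is at most
\[
w\prod_{j}F_j\le w\cdot\frac{2g}t\cdot(2ge^{4g})^{w-1}=t^{-1}2^{O(wg)}.\qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{thm:tradeoff}. To remove the error we use the three-level amplification of Ajtai \cite{Ajt}.

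\begin{proof}[Proof of Theorem \ref{thm:majority}]
The length lower bound was proved in Section \ref{sec:lower}. For the upper bound, start with the random formula of Lemma \ref{lem:upper} for $t=1/2$ and $\eps=1/(2n)$. Using independent copies at each stage, take an AND of $J=\lceil\log(16n)\rceil$ copies, then an OR of $\lceil4n(3/2)^J\rceil$ copies of the result, then an AND of $n+1$ copies of that.

After the second stage, an input with majority $0$ is accepted with probability at most $8n(3/2)^J3^{-J}\le1/2$. An input with majority $1$ is rejected with probability at most $e^{-4n}$. After the third stage the two error probabilities are at most $2^{-n-1}$ and $(n+1)e^{-4n}$, both less than $2^{-n}$. So some outcome is correct on all inputs. It has depth $w+3$, and its size has grown by a factor $n^{O(1)}$. This factor is absorbed because $\log n\le wn^{1/(w-1)}$.

For the last statement, let $2\le w\le\log n$ and $u=(\log n)/(w-1)\ge1$. Then
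\[
wn^{1/(w-1)}=\Theta\left(\frac{2^u}u\log n\right),
\]
which is $O(\log n)$ exactly when $u=O(1)$. Both directions follow, since a construction can always be padded to a larger width.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hierarchy}]
Let $w'=\lceil(1+\eta)w\rceil$ and $g=(\log n)/w'$, which tends to infinity. Let $N$ be the largest odd integer at most $g^{w'-1}$. For large $n$ we have $2^{w'}\le g^{w'-1}/2\le N\le2^{gw'}=n$. Apply Theorem \ref{thm:majority} to the majority of the first $N$ inputs. At width $w'+3$, length $2^{O(w'g)}=n^{O(1)}$ suffices. At width $w$, since $(w'-1)/(w-1)\ge1+\eta$, we need $\log L=\Omega(wg^{1+\eta})$. Finally $wg^{1+\eta}\ge g^\eta(\log n)/(2+\eta)$, so $L$ is superpolynomial.
\end{proof}

\section{Negation}\label{sec:neg}

Corollary \ref{cor:avg} bounds the pivots of all runs at once, whatever their first states. It therefore still applies when the computation is interrupted by steps that are not monotone.

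\begin{proof}[Proof of Theorem \ref{thm:neg}]
Suppose that $\nu$ levels contain a NOT gate, and put $k=dw$. Replace each of these steps by the identity map, obtaining a monotone $(w,L,k)$-program. Let $Z=Z_{[0,w]}$ for this program. The $\nu$ steps cut the original computation on $x$ into $\nu+1$ runs of the monotone program.

Suppose that flipping $x_i$ changes the output. List the first and last times of these runs in order, and take the first listed time at which the original computations on $x$ and $x^i$ differ. If it is the start of a run, then $i$ is read by the preceding step, which is one of the $\nu$ steps. Otherwise $i$ is a pivot of that run. So the number of such $i$ is at most $\nu k+(\nu+1)Z(x)$.

For majority let $U$ be the inputs with $(n\pm1)/2$ ones, and for parity let $U$ be the whole cube. In both cases $U$ has density at least $1/n$, and at least $n/2$ flips change the value at each point of $U$. By Corollary \ref{cor:avg},
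\[
\frac n2\le2(\nu+1)\,dw\left[2000\left(2+\frac{\log(Ln)}w\right)\right]^{w+1}.
\]
Let $L=n^{O(1)}$ and $g=(\log n)/w\to\infty$. The logarithm of the last factor is $O(w\log g)=o(\log n)$. Hence $\nu\ge n^{1-o(1)}$.
\end{proof}

The exponent $1$ is optimal for parity, which has constructions of constant width with $O(n)$ gates.

\section{Discussion}\label{sec:discuss}

To resolve a fixed threshold with a number of levels polynomial in $1/\eps$, an AND/OR construction must hold a number of items proportional to the number of bits of precision, and this many suffice. Several questions remain.

\begin{enumerate}
\item NarrowThreshold follows a fixed depth-first schedule, so it needs more global control than the constructions of \cite{PPV}. Can width $O(\log(1/\eps))$ and polynomial length be achieved when all levels are drawn independently from one distribution?

\item Theorem \ref{thm:tradeoff} determines $\log L$ only up to a constant factor. What is the least width at which a fixed threshold can be realized with $\eps^{-2-o(1)}$ items in total, close to the size obtained in \cite{PPV}?

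\item Theorem \ref{thm:runs} bounds the tail of the sensitivity by a stretched exponential. Is the true tail exponential, at the scale $k\cdot O(1+\frac1w\log L)^{w-1}$?

\item Can monotone programs of constant width and polynomial length be learned in polynomial time from uniformly random examples, to any fixed accuracy?
\end{enumerate}

\end{document}
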